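# Sharp Condition Number of Quasi-static Darwin Model and Its Augmentation through Resonances

Claude

*Autonomous unpublished manuscript*

**This study determines, up to constant factors, every singular value of the finite element Darwin model preconditioned by its energy. The $i$-th singular value is of order $d_i+1/Q$, where $d_i$ is the detuning from the $i$-th nearest perfect-conductor resonance and $Q$ is an explicit quality factor. Augmenting the system with $O(\omega^2)$ conductivity-independent modes gives a condition number bounded independently of frequency, conductivity scale, and mesh size, even at resonance. The setting is a fixed set of polyhedral conductors inside a connected insulator, possibly with isolated magnetic cores, discretized by lowest-order elements on quasi-uniform meshes. The estimates hold on every bounded frequency band. For a convex domain and Lipschitz permittivity they hold at all frequencies, and the order $\omega^2$ cannot be reduced.**

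***Index Terms*—Augmented system method, condition number, Darwin model, resonance, skin effect.**

## I. Introduction

THE Darwin model [1], [2] retains magnetic energy, electric energy, and Joule loss while discarding radiation. Its linear systems are hard to solve iteratively, which has motivated stabilized formulations [3], [4]. Hiruma, Mifune, and Matsuo [5] traced the difficulty to a near-kernel inherited from gauge invariance. They explained the stabilization by the augmented system method [6] and observed nearly frequency-independent convergence. Their analysis concerns the limit of small $\omega^2\varepsilon_0$ and does not track the conductivity or the mesh size. However, a model with both kinds of energy can resonate [7], and this leaves open its conditioning in the range where the two energies interact.

For Maxwell's equations, Caloz, Dauge, and Péron [8] proved estimates uniform in the conductivity of a Lipschitz conductor, at a fixed frequency assumed to be nonresonant. The damping of a cavity mode by the skin effect is a classical perturbation calculation [9]. Correcting a solver on a few troublesome modes is the idea of deflation [10] and of absolute value preconditioning [11]. To our knowledge, no estimate that is uniform through resonance has been available for the Darwin model.

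First, we give two-sided estimates for a class of weakly coupled nearly singular systems. It is then shown that the Darwin model belongs to this class. The main step is to prove that every resonant field loses at least a fraction of order $1/Q$ of its energy in the conductor. This yields all singular values (Theorem 1), a uniformly conditioned augmented system (Theorem 2), and a matching lower bound on the size of the augmentation (Theorem 3). The assumptions are stated in Sec. II-A. The first two theorems hold on bounded frequency bands. Their extension to all frequencies, and the third theorem, require a convex domain and Lipschitz permittivity.

## II. Formulation

### A. Darwin Model

We use dimensionless units in which the domain size and the speed of light are of order one. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary. The conductor $D$ is a nonempty finite union of Lipschitz polyhedra, of any topology, with disjoint closures contained in $\Omega$. The insulator $U=\Omega\setminus\overline D$ is connected, and $\Gamma=\partial D$.

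The permittivity $\varepsilon$ and reluctivity $\nu$ are measurable scalar functions lying between two positive constants. In $U$, $\nu$ is constant on each of finitely many Lipschitz cores with disjoint closures contained in $U$, and constant on the remainder. The conductivity is $\sigma=\sigma_0\hat\sigma$ with $\sigma_0>0$, where $\hat\sigma$ vanishes in $U$ and lies between two positive constants in $D$. We consider either of two cases:

- **(B)** $0<\omega\le\omega_{\max}$, with $\omega_{\max}$ arbitrary but fixed.
- **(G)** $0<\omega<\infty$, $\Omega$ is convex, and $\varepsilon$ is Lipschitz continuous.

The tetrahedral meshes resolve $D$, are shape-regular and quasi-uniform, and have maximum diameter $h$. Let $V_h\subset H_0(\mathrm{curl},\Omega)$ and $S_h\subset H_0^1(\Omega)$ be the lowest-order edge and nodal spaces. The curl-free elements of $V_h$ form $\nabla S_h$.

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants depending on the geometry, $\varepsilon,\nu,\hat\sigma$, the mesh regularity, and, in case (B), $\omega_{\max}$. **They never depend on $\omega$, $\sigma_0$, or $h$.** Between positive definite matrices, $\asymp$ means spectral equivalence. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_s$ for the $H^s$ norm. The parts of $D$ and $U$ within distance $\rho$ of $\Gamma$ are $D_\rho$ and $U_\rho$.

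The symmetrized Darwin system [3], [5] is

$$\begin{bmatrix}K+j\omega[\sigma]&([\sigma]+j\omega[\varepsilon])G\\ G^\top([\sigma]+j\omega[\varepsilon])&G^\top(\frac1{j\omega}[\sigma]+[\varepsilon])G\end{bmatrix}\begin{bmatrix}a\\ \phi\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}\tag{1}$$

where $K$ is the curl-curl matrix, $G$ is the discrete gradient, $[\sigma]$ and $[\varepsilon]$ are mass matrices, and $G^\top b=0$. The congruence $a=u-G\psi$, $\phi=j\omega\psi$ leaves the right-hand side unchanged and transforms the matrix into

$$A=\begin{bmatrix}K+j\omega[\sigma]&-\omega^2[\varepsilon]G\\-\omega^2G^\top[\varepsilon]&\omega^2L\end{bmatrix},\qquad L=G^\top[\varepsilon]G.\tag{2}$$

The unknown $\psi$ multiplies exactly the gauge basis used for augmentation in [5].

Let $P$ be the $\varepsilon$-orthogonal projection onto $\nabla S_h$. Put $k(u,v)=(\nu\nabla\times u,\nabla\times v)$ and $m(u,v)=(\varepsilon Pu,Pv)$, and define

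$$\begin{aligned}Z(u,v)&=k(u,v)+j\omega(\sigma u,v)-\omega^2m(u,v),\\ W(u,v)&=k(u,v)+\omega(\sigma u,v)+\omega^2m(u,v).\end{aligned}\tag{3}$$

We identify forms with their matrices. Then $Z$ is the Schur complement of (2). The energy matrix $W$ is positive definite and is the corresponding matrix for an implicit Euler step of length $1/\omega$. We have $|Z(u,v)|\le\|u\|_W\|v\|_W$. Adding real and imaginary parts also gives

$$\|u\|_W^2\le\sqrt2\,|Z(u,u)|+2\omega^2m(u,u).\tag{4}$$

The *energy preconditioner* is $M_0=\mathrm{diag}(W,\omega^2L)^{-1}$.

### B. Resonant Modes and Quality Factor

Let $V_0=\{v\in V_h: v=0\text{ in }D\}$. Choose a real basis $e_i$ of $V_0$ that diagonalizes both $k$ and $m$, normalized by $\|e_i\|_W=1$. Apart from this normalization, the basis is independent of $\omega$ and $\sigma$. Define

$$\omega_i^2=\frac{k(e_i,e_i)}{m(e_i,e_i)}\in[0,\infty],\qquad d_i=|Z(e_i,e_i)|=\frac{|\omega_i^2-\omega^2|}{\omega_i^2+\omega^2},\tag{5}$$

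with $d_i=1$ when $\omega_i=\infty$. We order the modes so that $d_1\le d_2\le\cdots$ and set $d_i=1$ for $i>\dim V_0$. The finite positive $\omega_i$ are the *resonances*, and $N(\omega)$ counts those not exceeding $\omega$.

The skin depth, effective layer width, and quality factor are

$$\delta=(\omega\sigma_0)^{-1/2},\qquad t=\delta+h,\qquad Q=1+\frac{\min\{1,\omega t\}}{(\omega\delta)^2}.\tag{6}$$

In particular, $Q=1+\sqrt{\sigma_0/\omega}+\sigma_0h$ when $\omega t\le1$.

### C. Main Results

**Theorem 1.** *In case (B) or (G), the singular values $s_1\le s_2\le\cdots$ of $M_0^{1/2}AM_0^{1/2}$ satisfy*

$$s_i\asymp d_i+\frac1Q\qquad\text{for every }i.\tag{7}$$

*Thus the condition number is of order $(d_1+1/Q)^{-1}$, and of order $Q$ at every resonance.*

Next, let $x_i=(e_i,\;L^{-1}G^\top[\varepsilon]e_i)$ and

$$M=M_0+\sum_{d_i\le1/2}\frac{x_ix_i^\top}{d_i+1/Q}.\tag{8}$$

**Theorem 2.** *In case (B) or (G), all singular values of $M^{1/2}AM^{1/2}$ are $\asymp1$. The sum in (8) has $O(\omega^2)$ terms and is empty below a fixed frequency $\omega_0>0$. In case (B), Theorems 1 and 2 remain true when $W^{-1}$ is replaced by the operator (24), which consists of diagonal scaling and scalar nodal solves.*

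This is an augmented system method. Let $R$ consist of the identity followed by the columns $x_i$ in (8), and let $\Theta=\mathrm{diag}(M_0,(d_i+1/Q)^{-1})$. Since $M=R\Theta R^\top$, the scaled augmented matrix $\Theta^{1/2}R^\top AR\Theta^{1/2}$ has the same nonzero singular values as $M^{1/2}AM^{1/2}$. In exact arithmetic, the conjugate gradient method on the normal equations therefore reduces the scaled residual by a factor $\mathrm{tol}$ in $O(\log(2/\mathrm{tol}))$ iterations.

**Theorem 3.** *In case (G), there is a constant $C_1$ with the following properties for $C_1\le\lambda\le1/(C_1h)$.*

*(a) $N(\lambda)\asymp\lambda^2$.*

*(b) For every $\kappa_0\ge1$, there is a frequency $\omega\in[\lambda,C_1\lambda]$, independent of $\sigma_0$, at which the following holds. If $Q\ge C_1\kappa_0$ and a real symmetric positive definite $M'$ gives $M'^{1/2}AM'^{1/2}$ condition number at most $\kappa_0$, then*

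$$\operatorname{rank}(M'-M_0)\ge\frac{\omega^2}{C_1\kappa_0}.$$

These statements concern $M_0$ and its modifications. They make no claim about incomplete Cholesky preconditioning, the one-time cost of computing the modes, or the accuracy of the Darwin approximation itself.

## III. Methodology

### A. Weakly Coupled Nearly Singular Systems

**Lemma 1.** *Let $0<\eta\le1$ and*

$$T=\begin{bmatrix}\Sigma&T_{12}\\T_{21}&T_{22}\end{bmatrix},\qquad \Delta=\begin{bmatrix}\Delta_1&0\\0&I\end{bmatrix},\qquad\Delta_1=|\Sigma|+\eta^2I,$$

*where $\Sigma$ is real and diagonal. Suppose that*

$$\|T_{12}\|+\|T_{21}\|\lesssim\eta,\qquad\|T_{22}\|+\|T_{22}^{-1}\|\lesssim1,\qquad\|T^{-1}\|\lesssim\eta^{-2}.$$

*Then the ordered singular values of $T$ are comparable to the ordered diagonal entries of $\Delta$, and all singular values of $\Delta^{-1/2}T\Delta^{-1/2}$ are $\asymp1$.*

*Proof.* The Schur complement is $Y=\Sigma-T_{12}T_{22}^{-1}T_{21}=\Sigma+O(\eta^2)$. Its inverse is a block of $T^{-1}$. Its singular values are therefore $\gtrsim\eta^2$ and differ from those of $\Sigma$ by $O(\eta^2)$, so they are comparable to the entries of $\Delta_1$. Block elimination writes $T$ as $\mathrm{diag}(Y,T_{22})$ between two unit triangular factors with off-diagonal blocks $O(\eta)$. This proves the first assertion.

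After scaling by $\Delta^{-1/2}$, the off-diagonal blocks of the triangular factors are $O(1)$, and so is $\Delta_1^{-1/2}Y\Delta_1^{-1/2}$. Moreover, $\Sigma Y^{-1}$ and $Y^{-1}\Sigma$ are $O(1)$, because $\Sigma=Y+O(\eta^2)$. Put $H=\Delta_1^{1/2}Y^{-1}\Delta_1^{1/2}$. The matrix $H^*H$ is similar to $(Y^{-1}\Delta_1)^*(\Delta_1Y^{-1})$, whence

$$\|H\|^2\le\|Y^{-1}\Delta_1\|\,\|\Delta_1Y^{-1}\|\lesssim1.$$

This proves the second assertion. ∎

### B. Finite Element Tools

We use three published results.

1. *Commuting projections* [13], [14]. There are uniformly $L^2$-bounded projections $\Pi,\Pi'$ onto the edge and face element spaces on $U$ with zero boundary traces, such that $\nabla\times\Pi v=\Pi'\nabla\times v$ on $H_0(\mathrm{curl},U)$. The discrete Poincaré inequality also holds: each $v$ in $V_h$ or $V_0$ is within $L^2$ distance $O(\|\nabla\times v\|)$ of a curl-free element of the same space.

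2. *Regular decomposition* [15]. On a Lipschitz polyhedron, with or without zero boundary conditions, every edge element field splits linearly as $v=I_hz+r+\nabla p$. Here $z$ and $p$ are nodal fields, $r$ is an edge field, $I_h$ is edge interpolation, and
$$\|z\|+\|r\|+\|\nabla p\|\lesssim\|v\|,\qquad\|z\|_1+h^{-1}\|r\|\lesssim\|v\|+\|\nabla\times v\|.\tag{9}$$

3. *Regularized Poincaré operator* [16, Sec. 4]. There are bounded maps $R_1:H^s(D)^3\to H^{s+1}(D)$, $s=0,1$, and $R_0:L^2(D)\to H^2(D)$ such that $\varphi=R_1\nabla\varphi+R_0\varphi$ on $H^1(D)$.

On each element, $\|I_hz\|\lesssim\|z\|$, $\|I_hz-z\|\lesssim h\|\nabla z\|$, and $\nabla\times I_hz=\nabla\times z$. Combining the first two results, every $v$ in $V_h$ or $V_0$ has a splitting

$$v=I_hz+r+v_0,\qquad\nabla\times v_0=0,\qquad\|z\|_1+h^{-1}\|r\|\lesssim\|\nabla\times v\|.\tag{10}$$

If $v\in V_0$, then $z,r,v_0$ vanish in $D$.

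*Extension.* Nodal functions on $D$ extend linearly to $S_h$ with simultaneous $L^2$ and $H^1$ bounds. To see this, take a Stein extension cut off near $\partial\Omega$, apply Clément interpolation, and restore the original nodal values in $\overline D$. The last correction has $L^2$ norm $\lesssim\min\{\|\varphi\|_D,h\|\varphi\|_{1,D}\}$, so the inverse inequality controls its gradient. The same construction extends $\varphi|_U$ into $D$.

Apply (9) on $D$, with $p$ of mean zero on each component. Extend $z$ and $p$ as above, and extend $r$ by zero edge coefficients. We obtain a real linear map $u|_D\mapsto X_0u\in V_h$ with

$$X_0u=u\text{ in }D,\quad\|X_0u\|\lesssim\|u\|_D,\quad\|\nabla\times X_0u\|\lesssim\|u\|_D+\|\nabla\times u\|_D.\tag{11}$$

*Cutoff.* For continuous $\zeta$, let $\zeta\circ v\in V_h$ be obtained by multiplying each edge coefficient of $v$ by the value of $\zeta$ at the edge midpoint. Scaling gives, for any element $\tau$ and constant $c$,

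$$\|\zeta\circ v-cv\|_\tau+h\|\nabla\times(\zeta\circ v-cv)\|_\tau\lesssim\|\zeta-c\|_{L^\infty(\tau)}\|v\|_\tau.\tag{12}$$

### C. Fields near the Conductor Surface

The next two lemmas limit the concentration of magnetic and electric energy near $\Gamma$. The first adapts the translation argument of Savaré [17].

**Lemma 2.** *Let $v\in V_0$ satisfy $k(v,v')=(g,v')$ for all $v'\in V_0$. Then, for $\rho\ge h$,*

$$\|\nabla\times v\|_{U_\rho}^2\lesssim\rho J,\qquad J=\|\nabla\times v\|\,(\|\nabla\times v\|+\|g\|).$$

*Proof.* Put $B_h=\nabla\times v$. Define $B$ in the $L^2$ closure of $\nabla\times H_0(\mathrm{curl},U)$ by requiring $(\nu B,f)=(\nu B_h,\Pi'f)$ for every $f$ in that space. Then $\|B\|\lesssim\|B_h\|$, and the zero extension of $B$ is divergence-free in $\mathbb R^3$. For $v'\in H_0(\mathrm{curl},U)$ we have $(\nu B,\nabla\times v')=(g,\Pi v')$, so $\|\nabla\times(\nu B)\|_U\lesssim\|g\|$. Also, $B_h$ is the $\nu$-orthogonal projection of $B$ onto $\nabla\times V_0$, which contains $\Pi'B$. Hence $\|B-B_h\|\lesssim\|B-\Pi'B\|$.

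Choose a finite smooth partition of unity $\chi_\ell$ on $\overline U$ and open convex cones $\mathcal C_\ell$ with the following property. For small $y\in\mathcal C_\ell$ and $x\in\overline U\cap\operatorname{supp}\chi_\ell$, we have $x+y\in U$ and, almost everywhere, $\nu(x+y)\le\nu(x)$. Near $\partial U$ the cone points inward, and at a core boundary it points toward the smaller $\nu$.

Let $B_\ell=\chi_\ell B$. For $f\in C_c^\infty(U)^3$, the identity $(y\cdot\nabla)f=y\,\nabla\cdot f-\nabla\times(y\times f)$ gives

$$|(\nu B_\ell,(y\cdot\nabla)f)|\lesssim|y|\big(\|B_\ell\|\|\nabla\cdot f\|+\|\nabla\times(\nu B_\ell)\|_U\|f\|\big).$$

Take for $f$ a mollification of $B_\ell(\cdot-sy)$, using a mollifier supported in $\mathcal C_\ell$. Integrate over $0<s<1$ and remove the mollification. Since translation by $y$ does not increase the $\nu$-weighted norm, we obtain

$$\|B_\ell-B_\ell(\cdot-y)\|^2\lesssim\operatorname{Re}\,(\nu B_\ell,B_\ell-B_\ell(\cdot-y))\lesssim|y|J.$$

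For small $\rho$, mollify each $B_\ell$ at scale $\rho$ in the same way, and call the sum $B^\rho$. It vanishes within distance $c\rho$ of $\partial U$ and satisfies

$$\|B-B^\rho\|+\rho\|\nabla B^\rho\|\lesssim(\rho J)^{1/2}.$$

Thus $\|B\|_{U_{c\rho}}^2\lesssim\rho J$. Face interpolation of $B^h$ gives $\|B-\Pi'B\|^2\lesssim hJ$. Together these prove the lemma for small $\rho$. For $\rho$ bounded below it is immediate. ∎

**Lemma 3.** *Fix $\omega_0>0$. In case (B) or (G), for each $\theta\in(0,1)$ there is $C_\theta$ with the following property. If $\omega\ge\omega_0$, $\omega h\le1/C_\theta$, $\|u\|_W\le1$, and $\omega\|u\|_D\le\theta$, then some $q\in S_h$ satisfies*

$$\omega\|\nabla q-Pu\|\lesssim\theta,\qquad\omega^2\|\nabla q\|_{D_\rho}^2\le C_\theta\,\omega\rho\quad(\rho\ge h).\tag{13}$$

*The constant in the first inequality is independent of $\theta$.*

*Proof.* Write $Pu=\nabla\varphi$. By (10), $u-Pu=z-Pz+O(h)$ in $L^2$, with $\|z\|_1\lesssim1$. Let $\nabla p$ be the $\varepsilon$-orthogonal projection of $z$ onto $\nabla H_0^1(\Omega)$. There is $p_0\in H^2\cap H_0^1$ with

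$$\omega\|\nabla(p-p_0)\|\le\theta,\qquad\|p_0\|_2\le C_\theta.$$

In case (G), take $p_0=p$ by $H^2$ regularity on convex domains [18]. In case (B), Rellich's theorem places all possible $p$ in a fixed compact subset of $H_0^1$, which has a finite $\theta/\omega_{\max}$-net of test functions.

Since $Pz=P\nabla p$, we have $\|Pz-\nabla p_0\|\lesssim\theta/\omega+C_\theta h$. For $\omega h$ sufficiently small in terms of $\theta$, the field $y=z-\nabla p_0$ therefore satisfies $\|y\|_1\le C_\theta$ and $\omega\|\nabla\varphi+y\|_D\lesssim\theta$. Here and below $C_\theta$ may increase.

Set $\tilde q=R_0\varphi-R_1y$ on $D$. Then $\varphi-\tilde q=R_1(\nabla\varphi+y)$, so

$$\omega\|\varphi-\tilde q\|_{1,D}\lesssim\theta,\qquad\|\tilde q\|_{2,D}\le C_\theta.$$

Let $q$ be the nodal interpolant of $\tilde q$ in $D$, and define it in $U$ by extending $q-\varphi$ as in Sec. III-B. This gives the first inequality of (13).

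The one-dimensional trace inequality in Lipschitz charts gives $\|f\|_{D_\rho}^2\lesssim\rho\|f\|_D\|f\|_{1,D}$. Applying it to $\nabla\tilde q$ yields $\|\nabla q\|_{D_\rho}^2\le C_\theta(h^2+\rho/\omega)$. The second inequality follows because $h^2\le\rho/\omega$. ∎

## IV. Application to Darwin Model

### A. Estimation of Minimum Singular Value

**Proposition 4.** *There is $\omega_0>0$ such that all resonances are at least $2\omega_0$. The minimum singular value of $W^{-1/2}ZW^{-1/2}$ is $\gtrsim1/Q$, and it is $\gtrsim1$ for $\omega\le\omega_0$.*

*Proof.* Let $\|u\|_W=1$ and $F=\sup_v|Z(u,v)|/\|v\|_W\le1$. We must bound $F$ from below. Write $Pu=\nabla\varphi$ and $\mu=\omega\,m(u,u)^{1/2}$. The imaginary part of $Z(u,u)$ and (4) give

$$\|u\|_D\lesssim\delta\sqrt F,\qquad1\le\sqrt2F+2\mu^2.\tag{14}$$

*Step 1: a crude bound.* We have $Z(u,Pu)=j\omega(\sigma u,Pu)-\mu^2$ and $\|Pu\|_W\lesssim(1+1/(\omega\delta))\mu$. Hence $\mu\lesssim(1+1/(\omega\delta))\sqrt F$, and (14) gives

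$$F\gtrsim(1+(\omega\delta)^{-2})^{-1}.\tag{15}$$

*Step 2: low frequencies.* Let $P_0$ be the $\varepsilon$-orthogonal projection onto the curl-free subspace of $V_0$. Modes with $\omega_i>0$ satisfy $P_0e_i=0$. The discrete Poincaré inequality thus gives $\omega_i\gtrsim1$. Applied to $u-X_0u\in V_0$, it also gives

$$\|u-P_0u\|\lesssim\|u\|_D+\|\nabla\times u\|\lesssim\delta+1.$$

Testing with $P_0u$ gives $\omega\|P_0u\|\lesssim F$. Therefore $\mu\lesssim F+\omega\delta+\omega$. By (14), $F\gtrsim1$ if both $\omega$ and $\omega\delta$ are at most a small constant $\omega_0$. If $\omega\delta\ge\omega_0$, the same conclusion follows from (15). We fix $\omega_0$ so that, in addition, every resonance is at least $2\omega_0$.

For any fixed $c_1\in(0,1)$, (15) also gives $F\gtrsim1/Q$ when $\omega t\ge c_1$. It remains to treat

$$\omega\ge\omega_0,\qquad\omega t\le c_1,\qquad F\le1/4,$$

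with $c_1$ as small as needed. In this range $\mu\asymp1$ and $Q=1+t/(\omega\delta^2)$.

*Step 3: electric energy in the insulator.* Extend $\varphi|_U$ to $\varphi'\in S_h$. Since $U$ is connected and $\varphi=0$ on $\partial\Omega$, we have $\|\nabla\varphi'\|\lesssim\|\nabla\varphi\|_U$. The function $\varphi-\varphi'$ vanishes in $U$, and

$$(\varepsilon\nabla\varphi,\nabla(\varphi-\varphi'))=(\varepsilon u,\nabla(\varphi-\varphi'))_D.$$

It follows that $\|\nabla\varphi\|\lesssim\|\nabla\varphi\|_U+\|u\|_D$. Since $\omega\|u\|_D\lesssim c_1$, for small $c_1$ we obtain

$$\omega\|\nabla\varphi\|_U\gtrsim1.\tag{16}$$

*Step 4: magnetic energy in the conductor.* Let $\xi(x)=\min\{1,\operatorname{dist}(x,U)/t\}$ and $\xi_\tau=\max_\tau\xi$. The oscillation of $\xi^2$ on $\tau$ is at most $2\xi_\tau h/t$. Put

$$\beta^2=\sum_\tau\xi_\tau^2\|\nabla\times u\|_\tau^2,\qquad u'=\xi^2\circ u.$$

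By (12), $u'$ vanishes in $U$, $\|u'\|\lesssim\|u\|_D$, $\|u'\|_W\lesssim1$, and

$$\operatorname{Re}k(u,u')\ge c\beta^2-C\beta t^{-1}\|u\|_D.$$

On the other hand, (3) and (14) give $|k(u,u')|\lesssim F+\omega\delta\sqrt F$. Since $t\ge\delta$, we conclude that

$$\beta\lesssim\sqrt F+\omega\delta.\tag{17}$$

*Step 5: a test field cut off in the skin layer.* Take $q$ from Lemma 3, which applies when $c_1$ is small in terms of $\theta$. Set

$$v=(1-\xi^2)\circ\nabla q,\qquad\gamma=\|\nabla q\|_{D_{2t}}\le(2C_\theta t/\omega)^{1/2}.$$

Then $v=\nabla q$ in $U$ and $v=0$ in $D\setminus D_{2t}$. By (12), $\|v\|_D\lesssim\gamma$ and $\|\nabla\times v\|_\tau\lesssim\xi_\tau t^{-1}\|\nabla q\|_\tau$. In particular, $\|v\|_W\lesssim1+\gamma/\delta$.

By (13) and (16),

$$\omega^2\operatorname{Re}m(u,v)=\omega^2\operatorname{Re}(\varepsilon\nabla\varphi,v)\ge c-C\theta-C\omega\gamma.$$

By (3), (14), and (17),

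$$\omega^2|m(u,v)|\lesssim F\|v\|_W+\frac{\beta\gamma}{t}+\frac{\sqrt F\gamma}{\delta}\lesssim\sqrt F\Big(1+\frac\gamma\delta\Big)+\omega\gamma.$$

Fix $\theta$ small. Then fix $c_1$ so small that the terms $\omega\gamma\le(2C_\theta c_1)^{1/2}$ can be absorbed. We obtain

$$1\lesssim F\Big(1+\frac{t}{\omega\delta^2}\Big)=FQ.\qquad∎$$

### B. Singular Values of Darwin Model and Its Augmented System

We now prove Theorem 1 and the first assertion of Theorem 2. Replacing a preconditioner by a spectrally equivalent one changes each singular value by a bounded factor.

In the variables $(u,\;\psi-L^{-1}G^\top[\varepsilon]u)$, the matrix $A$ becomes $\mathrm{diag}(Z,\omega^2L)$ and $x_i$ becomes $(e_i,0)$. Since $\omega^2m\le W$, the transformed $M_0$ is spectrally equivalent to $\mathrm{diag}(W,\omega^2L)^{-1}$. The second block contributes singular values equal to one. It therefore suffices to treat $Z$ with the two preconditioners

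$$W^{-1}\qquad\text{and}\qquad W^{-1}+\sum_{d_i\le1/2}\frac{e_ie_i^\top}{d_i+1/Q}.\tag{18}$$

Let $c_2\le\min\{1,\omega_0\}$ be a small constant. If $\omega\le\omega_0$, then every $d_i\ge3/5$. If $\omega\delta\ge c_2$, then $Q\asymp1$. In both cases the two matrices in (18) are equivalent, and Proposition 4 proves the assertions.

Assume now that $\omega\ge\omega_0$ and $\omega\delta\le c_2$, and put $\eta=Q^{-1/2}$. Then $t\lesssim1$ and $Q\asymp\min\{1,\omega t\}/(\omega\delta)^2$. Consequently,

$$\omega\delta\lesssim\eta,\qquad\min\{1,\omega t\}^{1/2}\,\frac\delta t\lesssim\eta.\tag{19}$$

*Splitting.* Define $Xu=\zeta\circ X_0u$ with $\zeta(x)=\max\{0,1-\operatorname{dist}(x,D)/t\}$. This is a projection with kernel $V_0$, and $Xu$ vanishes in $U\setminus U_{2t}$. By (11) and (12),

$$\|Xu\|\lesssim\delta\|u\|_W,\qquad\|\nabla\times Xu\|\lesssim\|\nabla\times u\|_D+t^{-1}\|u\|_D\lesssim\frac\delta t\|u\|_W.\tag{20}$$

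The last step uses the inverse inequality when $h>\delta$. In particular, $X$ is bounded in the $W$-norm.

For a constant $\Lambda\ge2$, set

$$V_1=\operatorname{span}\{e_i:\omega_i\le\Lambda\omega\},\qquad V_2=\operatorname{Ran}X\oplus\operatorname{span}\{e_i:\omega_i>\Lambda\omega\}.$$

The splitting $V_h=V_1\oplus V_2$ is stable in the $W$-norm, because $X$ is bounded and the $e_i$ are orthonormal. Use the $e_i$ as a basis of $V_1$, and any real $W$-orthonormal basis of $V_2$. In these coordinates $W\asymp I$. Let $T$ be the matrix of $Z$. Its first block is diagonal with entries $\pm d_i$, and $\|T^{-1}\|\lesssim\eta^{-2}$ by Proposition 4.

*The second block.* For $y\in V_2$, the field $y-Xy$ contains only modes with $\omega_i>\Lambda\omega$. Thus

$$\omega^2m(y,y)\lesssim\omega^2\|Xy\|^2+\Lambda^{-2}\|\nabla\times(y-Xy)\|^2\lesssim(c_2^2+\Lambda^{-2})\|y\|_W^2.$$

Fix $c_2$ small and $\Lambda$ large. Then (4) gives $|Z(y,y)|\gtrsim\|y\|_W^2$, so $\|T_{22}\|+\|T_{22}^{-1}\|\lesssim1$.

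*The coupling.* A field $v=\sum\alpha_ie_i\in V_1$ satisfies the hypothesis of Lemma 2 with $g=\varepsilon P\sum\omega_i^2\alpha_ie_i$, and $\|g\|\lesssim\omega\|v\|_W$. Hence

$$\|\nabla\times v\|_{U_{2t}}^2\lesssim\min\{1,\omega t\}\|v\|_W^2.$$

For $y\in V_2$, orthogonality of the modes gives $Z(v,y)=\overline{Z(y,v)}=k(v,Xy)-\omega^2m(v,Xy)$. By (19) and (20),

$$|Z(v,y)|\lesssim\Big(\min\{1,\omega t\}^{1/2}\frac\delta t+\omega\delta\Big)\|v\|_W\|y\|_W\lesssim\eta\|v\|_W\|y\|_W.\tag{21}$$

Lemma 1 now applies. Every index not belonging to $V_1$ has $d_i\ge3/5$, so the first conclusion of the lemma is (7). The second matrix in (18) is equivalent to $\Delta^{-1}$ in our coordinates, so the second conclusion is the uniform bound in Theorem 2. ∎

### C. Number of Resonances

*Upper bound.* We show, in both cases (B) and (G), that

$$N(\omega)\lesssim\omega^2.\tag{22}$$

Since $d_i\le1/2$ implies $0<\omega_i<2\omega$, this proves the count in Theorem 2. In case (B) we apply it with $2\omega_{\max}$ in place of $\omega_{\max}$.

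We may assume $\omega\ge\omega_0$. Let $u$ lie in the span of the modes with $0<\omega_i\le\omega$, with $\|u\|_W=1$ and $Pu=\nabla\varphi$. Then $\omega\|\nabla\varphi\|\asymp1$. Since $P_0u=0$ and $u=0$ in $D$, we have $(\varepsilon\nabla\varphi,\nabla q)=0$ for every $q\in S_h$ vanishing on $\Gamma$. Thus $\varphi$ minimizes the Dirichlet energy among nodal functions with the same trace on $\Gamma$. In particular, $u\mapsto\varphi|_\Gamma$ is injective on this span, and $N(\omega)\lesssim h^{-2}$.

Let $\rho=c_3/\omega$, with $c_3$ small. If $\rho<h$, then (22) follows. Otherwise, Lipschitz charts provide $O(\rho^{-2})$ subsets of $D_{C\rho}$ that cover $D_{2\rho}$ with bounded overlap, each uniformly bi-Lipschitz to a cube of side $\rho$. If $N(\omega)$ exceeded their number, we could choose $u$ so that $\varphi$ has mean zero on each. Poincaré's inequality would then give $\|\varphi\|_{D_{2\rho}}\lesssim\rho\|\nabla\varphi\|_{D_{C\rho}}$.

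Interpolate $\max\{0,1-\operatorname{dist}(x,\Gamma)/\rho\}\varphi$ in $D$ and extend it to $S_h$. This function has the same trace as $\varphi$, and its $H^1$ norm is $\lesssim\|\nabla\varphi\|_{D_{C\rho}}$. Minimality and Lemma 3 give

$$1\lesssim\omega\|\nabla\varphi\|_{D_{C\rho}}\lesssim\theta+(C_\theta c_3)^{1/2}.$$

This is impossible when first $\theta$ and then $c_3$ are chosen small. Thus (22) holds.

*Proof of Theorem 3(a).* Work near an interior point of a face of $\Gamma$, where $U$ is locally $\{x_3>0\}$. Take a nonzero real radial test function $f$ supported in the unit ball, and put

$$w_0=(-\partial_3f,\,0,\,\partial_1f)\,1_{x_3>0},\qquad q_0=-\partial_1f.$$

The field $w_0$ is divergence-free for $x_3>0$ and has zero tangential trace. Integration by parts shows that it is orthogonal to gradients of functions constant on the plane, and that

$$(w_0,\nabla q_0)=\int_{x_3=0}(\partial_1f)^2>0.$$

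For small $\rho$, choose $\gtrsim\rho^{-2}$ disjoint balls of radius $\rho$ with centers $y_\ell$ on this part of the face. For arbitrary coefficients $\alpha_\ell$, set

$$w=\sum_\ell\alpha_\ell w_0\Big(\frac{x-y_\ell}\rho\Big),\qquad q=\rho\sum_\ell\alpha_\ell q_0\Big(\frac{x-y_\ell}\rho\Big).$$

If $h\le\rho$, then $u=I_hw\in V_0$ satisfies $\|u-w\|\lesssim(h/\rho)\|w\|$ and $\|\nabla\times u\|\lesssim\rho^{-1}\|w\|$. Freeze the Lipschitz coefficient $\varepsilon$ on each ball. The orthogonality above, and a test with the nodal interpolant of $q$, give respectively

$$\|P_0u\|\lesssim(\rho+h/\rho)\|w\|,\qquad\|Pu\|\ge\big(c-C(\rho+h/\rho)\big)\|w\|.$$

When $\rho$ and $h/\rho$ are small, $\tilde u=u-P_0u$ therefore satisfies

$$m(\tilde u,\tilde u)\gtrsim\|w\|^2\gtrsim\rho^2k(\tilde u,\tilde u).\tag{23}$$

These fields form a space of dimension $\gtrsim\rho^{-2}$ in the span of the modes with $\omega_i>0$. The min-max principle gives $N(C/\rho)\gtrsim\rho^{-2}$. Taking $\rho=C/\lambda$ and using (22) proves (a). ∎

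*Proof of Theorem 3(b).* By (a), after enlarging $C_1$, there are $\gtrsim\lambda^2$ resonances in $[\lambda,C_0\lambda]$ for a fixed $C_0\le C_1$. Divide this interval into $O(\kappa_0/\theta)$ pieces of length at most $\theta\lambda/\kappa_0$. One piece contains $n_0\gtrsim\theta\lambda^2/\kappa_0$ resonances. Choose $\omega$ in that piece. By Theorem 1,

$$s_{n_0}\lesssim\theta/\kappa_0+1/Q.$$

Let $n$ be the order of $A$, let $n_1=\operatorname{rank}(M'-M_0)$, and suppose that $2n_1<n_0$. In coordinates where $M_0=I$, the matrix $M'^{1/2}AM'^{1/2}$ differs from $A$ by rank at most $2n_1$. Its minimum singular value is therefore at most $s_{n_0}$, and its maximum is at least $s_{n-2n_1}$. Since $n_0\le\operatorname{rank}m\le\dim S_h$, we have $d_{n-2n_1}=1$. The condition number is thus $\gtrsim(\theta/\kappa_0+1/Q)^{-1}$. This exceeds $\kappa_0$ for fixed small $\theta$ and large $C_1$. Hence $n_1\ge n_0/2$, which proves (b). ∎

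### D. Realization by Nodal Solves

It remains to prove the last assertion of Theorem 2. In case (B), let $\alpha=\omega\sigma+\omega^2\varepsilon$. Since $\|u-Pu\|\lesssim\|\nabla\times u\|$, we have $W\asymp K+[\alpha]$. Let $L_\alpha$ be the matrix of $(\nabla z,\nabla z')+(\alpha z,z')$ on $S_h^3$. The Hiptmair–Xu operator [12] is

$$M_{\rm HX}=\mathrm{diag}(K+[\alpha])^{-1}+I_hL_\alpha^{-1}I_h^\top+G(G^\top[\alpha]G)^{-1}G^\top.\tag{24}$$

It suffices to show that $M_{\rm HX}\asymp W^{-1}$. On each element, $\alpha$ is comparable to a constant. The variational formula for an additive preconditioner therefore gives

$$u^*M_{\rm HX}^{-1}u\asymp\min_{u=r+I_hz+\nabla p}\Big(h^{-2}\|r\|^2+\|\nabla z\|^2+\int_\Omega\alpha\big(|r|^2+|z|^2+|\nabla p|^2\big)\Big).$$

The right-hand side is $\gtrsim\|u\|_W^2$ by the triangle and inverse inequalities. For the converse we need only bound the terms in $z$ and $r$, because $\nabla p=u-r-I_hz$.

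If $\delta\ge1$, then $\alpha\lesssim1$ and (10) suffices. If $\delta<1$, write $u=X_0u+(u-X_0u)$. By (9), the pieces $z,r$ used to construct $X_0u$ satisfy

$$\delta^{-1}(\|z\|+\|r\|)+\|z\|_1+h^{-1}\|r\|\lesssim\|u\|_W,$$

which suffices because $\alpha\lesssim\delta^{-2}$. To $u-X_0u\in V_0$ we apply (10). Its pieces vanish in $D$, and $\alpha\lesssim1$ in $U$, so they satisfy the required bound by (11). ∎

## V. Analytical Example

The exponent two in Theorem 3 can be seen in an explicit solution, which is not used in the proofs. Let $\varepsilon=\nu=1$, and let a perfect conductor occupy $x_3<0$. For a wavenumber $\alpha>0$, set $u=0$ in the conductor and

$$u=\big(\alpha^2x_3,\;0,\;j\alpha(1+\alpha x_3)\big)e^{j\alpha x_1-\alpha x_3}\qquad(x_3>0).$$

This field has zero tangential trace, and its divergence is the surface charge $j\alpha e^{j\alpha x_1}$. Its longitudinal part is $\nabla\varphi$ with $\varphi=-\frac j2e^{j\alpha x_1-\alpha|x_3|}$. Direct calculation gives

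$$\nabla\times\nabla\times u=4\alpha^2\nabla\varphi\qquad(x_3>0).$$

Thus the Darwin model carries a surface wave with $\omega=2\alpha$. Its speed is twice that of light, so it is an artifact of the approximation. It illustrates why the number of resonances grows as in a two-dimensional problem.

Finally, in SI units and for $\omega t\le1$, (6) reads

$$Q=1+\sqrt{\frac{\sigma}{\omega\varepsilon_0}}+\sigma h\sqrt{\frac{\mu_0}{\varepsilon_0}}.$$

For $\sigma=10^7$ S/m, a frequency of 1 GHz, and $h=1$ mm, the last two terms are about $1.3\times10^4$ and $3.8\times10^6$. By Theorem 1, $Q$ sets the scale of the condition number at a resonance even after the gauge near-kernel has been treated exactly, and an unresolved skin layer increases it. The augmentation (8) removes this factor.
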